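# On robustness to splitting in voting with greedy sampling: a critical exponent

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a voting protocol with greedy sampling, nodes are drawn with replacement until $k$ different ones have appeared, and their opinions are averaged. A node of weight $m$ is drawn with probability proportional to $f(m)$, and its opinion is counted with a factor $g(m)$, where $f$ and $g$ are positive and nondecreasing. The scheme $(f,g)$ is *robust to splitting* if there is no network in which a node gains voting power by dividing its weight among several identities. We ask how strongly large weights must be favored to achieve this.

For every $k\ge4$, we prove that the scheme $(m^\alpha,1)$ is robust to splitting if and only if $\alpha\ge\alpha_*=1+\log_2(1+\ln2)\approx1.7597$. No scheme has a smaller exponent: for $k\ge3$, robustness forces $f(m)g(m)=O(m^\alpha)$ for all $\alpha<\alpha_*$. We also show that, for proportional sampling with $g\equiv1$ and $k\ge4$, splitting in proportions $x$ multiplies the voting power by less than $1+J(x)<2$, where $J$ is the extropy, and that this factor is optimal. For $k=2$ no scheme is robust. For $k=3$ the sufficiency of $\alpha\ge\alpha_*$ remains open.

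## 1. Introduction

This article is about the cost of defending a weighted voting protocol against Sybil attacks. In protocols such as the fast probabilistic consensus [10], every node repeatedly asks a random sample of the network for its opinion. When identities are free, a participant may spread its weight over as many nodes as it likes. A designer would like such a maneuver never to pay.

The weights can be used at two places. A function $f$ determines how likely a node is to be drawn, and a function $g$ determines how much its answer counts. The *voting power* of a node is its expected share in the resulting average. If the sample consists of a fixed number of independent draws and $g\equiv1$, then voting power equals sampling probability [8]. In that model, the scheme $(m^\alpha,1)$ is robust to splitting exactly when $\alpha\ge1$.

Gutierrez, Müller and Šebek [3] studied *greedy sampling*, in which one keeps drawing until $k$ different nodes have appeared. For the proportional scheme $(id,1)$ and $k=2$, they computed the gain from splitting and showed that it is always positive [3, Proposition 4.1]. For general fixed $k$, they proved that the gain tends to zero when all weights tend to zero uniformly [3, Theorem 4.5]. These results concern the proportional scheme only. They suggest a question that, to our knowledge, has not been considered:

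*Is any voting scheme robust to splitting under greedy sampling, and if so, how far from proportional must it be?*

One might expect that a slightly superlinear $f$ suffices when $k$ is large. This is not the case. We show in Theorem 4.6 that, for every $k\ge4$, the scheme $(m^\alpha,1)$ is robust to splitting if and only if
$$
\alpha\ \ge\ \alpha_*:=1+\log_2(1+\ln 2)\approx 1.7597. \tag{1.1}
$$
Other weight functions do not lower the exponent. By Theorem 4.3, for $k\ge3$, any robust scheme with nondecreasing $f$ and $g$ satisfies $f(m)g(m)=O(m^\alpha)$ for all $\alpha<\alpha_*$. For $k=2$ there is no such scheme at all, see Proposition 4.2. We do not prove sufficiency for $k=3$, see Conjecture 5.2.

Behind (1.1) is a sharp exchange rate between identities and weight, Theorem 4.5. For $k\ge4$ and $g\equiv1$, nodes that share a sampling weight in proportions $x$ have less voting power than a single node with $1+J(x)$ times that sampling weight. Here $J$ is the extropy of [7]. In the same range of $k$, no Sybil attack on the scheme $(id,1)$ can double the attacker's voting power, while every smaller factor is exceeded in some network. The extremal networks have $k-2$ heavy nodes. A small node that splits can then fill the last two places, so that the sampling stops just after it has been drawn.

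The main work is to show that no other network is worse. We use the coupling from [3, Theorem 4.5] together with an exchangeability argument that goes back to Sampford [11] and Pathak [9]. The principal new ingredient is an inequality for the effect of additional nodes on greedy sampling, Proposition 3.3.

Splitting has also been studied for deterministic weighted voting games. Aziz, Bachrach, Elkind and Paterson [1] showed that splitting into two identities at most doubles the Shapley–Shubik and Banzhaf indices; see [2] for further worst-case bounds. Those indices measure how often a player is pivotal, and the results do not apply to the voting power considered here.

Section 2 contains the definitions. Section 3 collects results on greedy sampling, which Section 4 applies to voting schemes. Section 5 states some open problems. Two elementary inequalities are proved in the Appendix.

## 2. Preliminaries

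### 2.1. Main definitions

We use the model of [3]. Fix $k\ge2$. A *network* is a finite or countable set of at least $k$ nodes with weights $m_i>0$ that sum to one. A *voting scheme* is a pair of functions $f,g:(0,1]\to(0,\infty)$. **Throughout, $f$ and $g$ are nondecreasing.** Infinite networks are admitted when $\sum_j f(m_j)<\infty$.

Let $a_1,a_2,\dots$ be independent draws with $\mathbb P(a_1=i)=f(m_i)/\sum_jf(m_j)$. Let $v$ be the first time at which $k$ different nodes have been drawn. For a node $i$, or a set of nodes $C$, we write $A(i)$, or $A(C)$, for its number of occurrences among $a_1,\dots,a_v$.

**Definition 2.1 (Voting power).** The voting power of the node $i$ is
$$
V(i):=\mathbb E\left[\frac{g(m_i)A(i)}{\sum_j g(m_j)A(j)}\right].
$$

If $g\equiv1$, the total voting power of a set $C$ is its *expected share* $\mathbb E[A(C)/v]$.

**Definition 2.2 (Robustness to splitting).** An $r$-splitting of the node $i$ replaces it by $r\ge2$ nodes with positive weights summing to $m_i$. For the given $k$, a voting scheme is *robust to splitting* if, for every network, every node $i$ and every splitting of $i$, the total voting power of the new nodes is at most the original $V(i)$.

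### 2.2. Extropy and waiting times

Let $x=(x_1,\dots,x_r)$, $r\ge2$, be a probability vector with positive entries. Its *extropy* [7] is
$$
J(x):=-\sum_{i=1}^r(1-x_i)\ln(1-x_i).
$$
We have $0<J(x)<1$ and $J(\frac12,\frac12)=\ln2$. Moreover, $J(\frac1r,\dots,\frac1r)\to1$ as $r\to\infty$.

Let $\mu$ be the number of independent draws from $x$ needed to see two different values. Conditioning on the first draw gives
$$
\mathbb E\left[\frac1{\mu-1}\right]=\sum_{i=1}^r x_i\sum_{j\ge1}\frac{(1-x_i)x_i^{j-1}}{j}=J(x). \tag{2.1}
$$

Geometric variables take values in $\{1,2,\dots\}$. Let $S_j$ be a sum of $j$ independent geometric variables with success probability $z$. For $j\ge2$ and any function $\chi\ge0$,
$$
\mathbb E\left[\frac{\chi(S_j-1)}{S_j-1}\right]=\frac z{j-1}\,\mathbb E[\chi(S_{j-1})]. \tag{2.2}
$$
This follows from $\binom s{j-1}=\frac s{j-1}\binom{s-1}{j-2}$. The case $\chi\equiv1$ is Haldane's identity [4].

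## 3. Greedy weighted sampling

We divide the nodes into a set $C=\{1,\dots,r\}$, $r\ge2$, which represents the parts of a split node, and a set $H$ of at least $k-1$ other nodes. Fix probability distributions $x$ on $C$ and $Q$ on $H$, both with positive entries. For $p\in(0,1)$ and $q=1-p$, we draw from $px+qQ$.

Let $\widehat U(p)$ be the expected share of $C$. Let $U(p)$ be its expected share when all of $C$ counts as a single node.

The draws can be generated from three independent sequences: the labels saying whether each draw is in $C$ or in $H$, the successive $C$-draws, and the successive $H$-draws. We use the following variables.

- $n$ and $n'$ are the numbers of $H$-draws needed to see $k-1$ and $k$ different nodes of $H$, respectively. If $|H|=k-1$, then $n'=\infty$.
- $\mu$ is the number of $C$-draws needed to see two different nodes of $C$.
- $\tau$ is the position of the $\mu$-th $C$-draw in the whole sequence.
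- $B=\tau-\mu$ is the number of $H$-draws before time $\tau$.

The pair $(n,n')$ is independent of $(\tau,B)$, and its law does not depend on $p$. By (2.1) and (2.2),
$$
\mathbb E\left[\frac1{\tau-1}\right]=pJ(x). \tag{3.1}
$$

Our first lemma restates the classical fact that the sample mean is unbiased once the last draw is discarded [9, 11].

**Lemma 3.1.** *For $k\ge2$,*
$$
\widehat U(p)=p+\mathbb E\left[\frac1v;\ a_1\in H,\ a_v\in C\right]-\mathbb E\left[\frac1v;\ a_1\in C,\ a_v\in H\right].
$$
*The same formula holds for $U(p)$, with the corresponding stopping time.*

*Proof.* The event $\{v=j\}$ is invariant under permutations of $a_1,\dots,a_{j-1}$. Hence
$$
\mathbb E\left[\frac{A(C)}v\right]=\mathbb E\left[\frac{(v-1)\mathbf 1_{\{a_1\in C\}}+\mathbf 1_{\{a_v\in C\}}}v\right]=p+\mathbb E\left[\frac{\mathbf 1_{\{a_v\in C\}}-\mathbf 1_{\{a_1\in C\}}}v\right].\qquad\square
$$

Next we determine how much a single node gains from a larger sampling probability. For $n\ge2$, put
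$$
c_n(p):=\frac{n+p-nq^{n-1}}{n+1}=1-\frac{q+nq^{n-1}}{n+1}.
$$
This quantity is positive and increasing in $p$.

**Proposition 3.2.** *Let $k\ge3$. Then*
$$
p\,\mathbb E\left[\frac n{n+1}\right]\le U(p)\le p+\mathbb E\left[\frac1n\right], \tag{3.2}
$$
*and for $p<p'<1$,*
$$
U(p')-U(p)\ge(p'-p)\,\mathbb E[c_n(p)]. \tag{3.3}
$$

*Proof.* Condition on the $H$-draws, and note that $n\ge2$. Let $X$ be the number of $C$-draws before the $n$-th $H$-draw. If $X\ge1$, the sampling stops at that $H$-draw, and the share of $C$ is $X/(X+n)$. Otherwise the first $C$-draw follows $j\ge n$ draws in $H$. The share is then $1/(j+1)$ if $j<n'$, and zero if $j\ge n'$.

The substitution $s=qt/(1-pt)$ gives
$$
\mathbb E\left[\frac n{X+n}\right]=\int_0^1n\left(\frac{qt}{1-pt}\right)^n\frac{dt}t=\int_0^1\frac q{q+ps}\,ns^{n-1}\,ds.
$$
The conditional expected share is therefore
$$
\int_0^1\frac{ps}{q+ps}\,ns^{n-1}\,ds+\sum_{n\le j<n'}\frac{pq^j}{j+1}. \tag{3.4}
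$$
We have $ps\le ps/(q+ps)\le p$, and the sum lies between $0$ and $1/n$. This proves (3.2).

The derivative of $ps/(q+ps)$ with respect to $p$ is
$$
\frac s{(1-p(1-s))^2}\ge s\bigl(1+2p(1-s)\bigr).
$$
Thus the integral in (3.4) has derivative at least
$$
\frac n{n+1}+\frac{2pn}{(n+1)(n+2)}\ge\frac{n+p}{n+1}.
$$
For the sum, we use
$$
\frac d{dp}\frac{pq^j}{j+1}=q^j-\frac j{j+1}q^{j-1}\ge\frac{j+1}{j+2}q^j-\frac j{j+1}q^{j-1}.
$$
These lower bounds telescope to at least $-\frac n{n+1}q^{n-1}$. Hence (3.4) has derivative at least $c_n(p)$. As $c_n$ is increasing, (3.3) follows. $\square$

The following inequality is the key to the upper bounds. Additional nodes can prevent the last draw from lying in $H$, but they also shorten the sample. With the right weighting, the second effect always compensates for the first.

**Proposition 3.3.** *Consider independent draws $a_1,a_2,\dots$ from a distribution with positive entries on a disjoint union $H\cup D$, where $D$ is finite and $|H|\ge K\ge2$. Let $R$ be the number of draws needed to see $K$ different nodes. Let $R^\circ$ be the number of draws needed to see $K$ different nodes of $H$. Then*
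$$
\mathbb E\left[\frac{\mathbf 1_{\{a_R\in H\}}}{R-1}\right]\ge\mathbb E\left[\frac1{R^\circ-1}\right].
$$

*Proof.* We use the usual Poisson embedding, see [6]. Make the draws at the arrival times $\Gamma_j$ of an independent Poisson process of rate one. The first appearance times $\xi_i$ of the nodes are then independent exponential variables. Let $T_l$ be the $l$-th smallest of them, and let $L_l$ be the corresponding node. Let $\sigma_l$ be the $l$-th smallest among those in $H$, and let $\varphi_l$ be its density. Since $\mathbb E[1/\Gamma_j]=1/(j-1)$, the claim is
$$
\mathbb E\left[\frac{\mathbf 1_{\{L_K\in H\}}}{T_K}\right]\ge\mathbb E\left[\frac1{\sigma_K}\right]. \tag{3.5}
$$

By Khinchine's representation, a decreasing density on $(0,\infty)$ is a mixture of uniform densities on intervals $[0,u]$. It thus suffices to prove (3.5) when each $\xi_d$, $d\in D$, is uniform on some interval $[0,u_d]$. Put $N_t=\#\{d\in D:\xi_d\le t\}$. The left side of (3.5) becomes
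$$
\Phi(u)=\int_0^\infty\frac1t\sum_{j=0}^{K-1}\mathbb P(N_t=j)\,\varphi_{K-j}(t)\,dt.
$$
It is finite because $\mathbb E[1/\sigma_K]\le1$ and $\mathbb P(N_t\ge1)\le t\sum_d1/u_d$.

Fix $d\in D$, and let primes refer to the system without $d$. Define $\gamma_l$ by $\gamma_l(t)\,dt=\mathbb P(T_l'\in dt,\ L_l'\in H)$. Then
$$
\Phi(u)=\int_0^\infty\frac1t\Bigl(\gamma_K(t)+\min\{1,t/u_d\}\bigl(\gamma_{K-1}(t)-\gamma_K(t)\bigr)\Bigr)dt,
$$
and consequently
$$
\frac{\partial\Phi}{\partial u_d}=\frac{\mathbb P(T'_K\le u_d,\ L'_K\in H)-\mathbb P(T'_{K-1}\le u_d,\ L'_{K-1}\in H)}{u_d^2}. \tag{3.6}
$$
These derivatives are continuous in $u$.

Suppose that $u_d$ is a smallest coordinate of $u$. For $e\in D\setminus\{d\}$ and $h\in H$, exchanging the values of $\xi_e$ and $\xi_h$ maps the event
$$
\{T'_K\le u_d,\ L'_{K-1}=e,\ L'_K=h\}\quad\text{onto}\quad\{T'_K\le u_d,\ L'_{K-1}=h,\ L'_K=e\}.
$$
The density of $\xi_e$ is constant on $[0,u_d]$. The density of $\xi_h$ is decreasing, and the exchange decreases $\xi_h$. The second event is therefore at least as likely as the first. Summing over $e$ and $h$, and adding the event on which both nodes are in $H$, we obtain
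$$
\mathbb P(T'_K\le u_d,\ L'_K\in H)\le\mathbb P(T'_K\le u_d,\ L'_{K-1}\in H).
$$
Since $T'_{K-1}\le T'_K$, the derivative (3.6) is nonpositive at every smallest coordinate.

It follows that $s\mapsto\Phi\bigl((\max\{u_d,s\})_{d\in D}\bigr)$ is nonincreasing. As $s\to\infty$, the term $j=0$ in the definition of $\Phi$ alone converges to $\mathbb E[1/\sigma_K]$. This proves (3.5). $\square$

We close the section with the networks that will turn out to be extremal.

**Proposition 3.4.** *Fix $k\ge3$ and $x$. Let $H$ consist of $k-2$ heavy nodes of equal probability and one or more light nodes of total $Q$-probability $\delta\le p^2$. Then, as $p\to0$,*
$$
\widehat U(p)\ge\bigl(1+J(x)-o(1)\bigr)p\qquad\text{and}\qquad\mathbb E[1/n]=o(p).
$$

*Proof.* Let $\Gamma_j$ denote a sum of $j$ standard exponential variables, independent of each other and of $\mu$. Given $a_1\in H$, both $p\tau$ and $pB$ converge in distribution to $\Gamma_\mu$. Given $a_1\in C$, they converge to $\Gamma_{\mu-1}$. In either case, $B\to\infty$ and $\delta B\to0$ in probability.

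Let $\mathcal G$ be the event that all heavy nodes, and no light node, are drawn before $\tau$. Its probability tends to one under both conditionings. On $\mathcal G$ we have $v=\tau$ and $a_v\in C$. Hence the last term in Lemma 3.1 is $o(p)$. By Fatou's lemma and (2.1),
$$
\liminf_{p\to0}\frac1p\,\mathbb E\left[\frac1v;\ a_1\in H,\ a_v\in C\right]\ge\mathbb E\left[\frac1{\Gamma_\mu}\right]=J(x).
$$
This proves the first assertion. Finally, $n$ is at least the number of $H$-draws needed to see a light node. Thus $\mathbb E[1/n]\le\delta\ln(1/\delta)/(1-\delta)=o(p)$. $\square$

## 4. Robustness to splitting

We begin with necessary conditions, first for $k=2$ and then for $k\ge3$. Afterwards we prove matching sufficient conditions for $k\ge4$.

**Lemma 4.1.** *If $(f,g)$ is robust to splitting for some $k\ge2$, then $f(m)\to0$ as $m\to0$.*

*Proof.* Suppose that $f$ is bounded away from zero. In a finite network, split a node into $r$ equal parts and let $r\to\infty$. With probability tending to one, the first $k$ draws are different parts of this node. Their total voting power tends to one, whereas the original voting power was less than one. $\square$

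**Proposition 4.2.** *For $k=2$, no voting scheme is robust to splitting.*

*Proof.* By Lemma 4.1 we may assume that $f(0+)=0$. Consider two nodes of weights $1-\varepsilon$ and $\varepsilon$, where $\varepsilon\to0$. The light node has sampling probability $q$ of order $f(\varepsilon)$. Its voting power is at least
$$
\frac{g(\varepsilon)}{g(1)}\sum_{j\ge1}\frac{q(1-q)^j}{j+1}\sim\frac{g(\varepsilon)}{g(1)}\,q\ln\frac1q.
$$

Now split the heavy node into two halves. Every sample contains a node of weight at least $1/4$. All sampling probabilities are at most $1/2$, so $\mathbb E[v]\le3$. By Wald's identity, the light node occurs $O(f(\varepsilon))$ times in expectation, and its voting power is $O(f(\varepsilon)g(\varepsilon))$. For small $\varepsilon$ it has lost voting power. Since voting powers sum to one, the splitting was profitable. $\square$

**Theorem 4.3.** *Let $k\ge3$, let $(f,g)$ be robust to splitting, and put $w=fg$. Then*
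$$
\liminf_{m\to0}\frac{w(m)}{w(m/2)}\ge2(1+\ln2)=2^{\alpha_*}. \tag{4.1}
$$
*In particular, $w(m)=O(m^\alpha)$ as $m\to0$ for every $\alpha<\alpha_*$.*

*Proof.* Let $0<\varepsilon<m<1/k$. Consider a node $i$ of weight $m$, a light node of weight $\varepsilon$, and $k-2$ heavy nodes of weight $h=(1-m-\varepsilon)/(k-2)>1/k$. The quantity $Z=(k-2)f(h)$ lies between two positive constants.

Fix $m$ and let $\varepsilon\to0$. Every sample contains the light node, so $v\to\infty$ in probability by Lemma 4.1. The strong law of large numbers for Bernoulli variables is uniform in their parameter. Hence the ratio of $A(i)$ to the number of heavy draws differs from $f(m)/Z$ by a quantity that tends to zero in probability. By bounded convergence, for all sufficiently small $\varepsilon$,
$$
V(i)\le(1+m)\frac{w(m)}{g(h)Z}. \tag{4.2}
$$

Split $i$ into two halves. Their total sampling probability is
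$$
p=\frac{2f(m/2)}{Z+f(\varepsilon)+2f(m/2)}.
$$
Choose $\varepsilon=\varepsilon(m)$ so small that (4.2) holds and $f(\varepsilon)/Z\le p^2$, and let $m\to0$. No node has weight greater than $h$. By Proposition 3.4, the total voting power of the halves is at least
$$
\frac{g(m/2)}{g(h)}\,\widehat U(p)\ge\bigl(1+\ln2-o(1)\bigr)\frac{2w(m/2)}{g(h)Z}.
$$
Comparison with (4.2) proves (4.1). For $\alpha<\alpha_*$, we get $w(m/2)\le2^{-\alpha}w(m)$ for all small $m$. Iteration and the monotonicity of $w$ give the last assertion. $\square$

For the converse, we return to the notation of Section 3 and bound the gain in an arbitrary network.

**Proposition 4.4.** *For $k\ge4$,*
$$
\widehat U(p)-U(p)\le q\,\mathbb E\left[\frac1\tau;\ B=0\right]+q\,\mathbb E\left[\frac1{\tau+1};\ 1\le B\le n-2\right]. \tag{4.3}
$$

*Proof.* As in [3], we run both samplings on the same draws. Let $v$ be the stopping time when the nodes of $C$ are distinguished, and $v^\circ\ge v$ the stopping time when they count as one node. Put
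$$
\mathcal E:=\{\tau\le v\}=\{B\le n-1\}.
$$
Outside $\mathcal E$ we have $v=v^\circ$. On $\mathcal E$ we have $v^\circ>\tau$ and $a_{v^\circ}\in H$. Lemma 3.1 therefore gives $\widehat U(p)-U(p)=I_1+I_2+I_3$, where
$$
\begin{aligned}
I_1&=\mathbb E\left[\frac1v;\ a_1\in H,\ a_v\in C,\ 2\le B\le n-1\right],\\
I_2&=\mathbb E\left[\frac1v;\ a_1\in H,\ a_v\in C,\ B=1\right],\\
I_3&=\mathbb E\left[\frac1{v^\circ}-\frac{\mathbf 1_{\{a_v\in H\}}}v;\ a_1\in C,\ \mathcal E\right].
\end{aligned}
$$

Given $a_1\in H$, the triple $(\tau-1,B-1,n)$ has the unconditional law of $(\tau,B,n)$. Since $v\ge\tau$ on $\mathcal E$, the term $I_1$ is at most the second term in (4.3). It remains to prove
$$
I_2+I_3\le q\,\mathbb E\left[\frac1\tau;\ B=0\right]. \tag{4.4}
$$

We prove (4.4) conditionally on the first $C$-draw being a given node $i$, and omit this conditioning from the notation. Put
$$
D=C\setminus\{i\},\qquad z=1-px_i,\qquad y=q/z.
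$$
Call a draw *effective* if it comes after the first $C$-draw and differs from $i$. The successive waiting times $G_1,G_2,\dots$ for effective draws are independent geometric variables with parameter $z$. They are independent of the values of the effective draws and of $n$. The effective draws lie in $H$ independently with probability $y$, and otherwise in $D$. Write
$$
S_j=G_1+\dots+G_j,\qquad\rho=\mathbb E\left[\frac1{S_2+2}\right]\le\frac14.
$$

*The right side of (4.4).* The event $B=0$ means that $a_1\in C$ and that the first effective draw is in $D$. In this case $\tau=1+G_1$. Since $\frac1{G_1+1}+\frac1{G_2+1}\ge\frac4{S_2+2}$, we obtain
$$
\mathbb E\left[\frac1\tau;\ B=0\right]=p(1-y)\,\mathbb E\left[\frac1{G_1+1}\right]\ge2\rho\,p(1-y). \tag{4.5}
$$

*The term $I_2$.* Here $a_1\in H$, $a_2\in C$, and the first effective draw is in $D$. This has probability $qp(1-y)$. Only three different nodes have appeared by time $\tau=2+G_1$. As $k\ge4$, we have $v\ge2+S_2$.

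If moreover $a_v\in C$, the sample contains at least three nodes of $C$, and hence at most $k-3$ nodes of $H$. The first $n-1$ draws in $H$ already contain $k-2$ different nodes. So the sample has at most $n-2$ draws in $H$, one of which is $a_1$. Consequently, the effective draws with numbers $2,\dots,n-1$ cannot all be in $H$. This shows that
$$
I_2\le\rho\,pq(1-y)\,\mathbb E\bigl[1-y^{n-2}\bigr]. \tag{4.6}
$$

*The term $I_3$.* Condition further on $a_1\in C$, which has probability $p$. Define $R$ and $R^\circ$ as in Proposition 3.3, for the effective draws and $K=k-1$. Then
$$
v=1+S_R,\qquad v^\circ=1+S_{R^\circ},\qquad R^\circ\ge R\ge3.
$$
The event $\mathcal E$ fails exactly when the first $n$ effective draws are all in $H$. In that case $R=R^\circ=n$ and $a_v\in H$. Both sides of Proposition 3.3 thus receive the same contribution from $\mathcal E^c$, and
$$
\mathbb E\left[\frac{\mathbf 1_{\{a_v\in H\}}}{R-1};\ \mathcal E\right]\ge\mathbb E\left[\frac1{R^\circ-1};\ \mathcal E\right]=\mathbb E\left[\frac{y-y^n}{n-1}\right]. \tag{4.7}
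$$
The equality uses (2.2): given $n$, the variable $R^\circ$ is a sum of $n$ independent geometric variables with parameter $y$.

Next apply (2.2) with $\chi(s)=s/(s+2)$. For $j\ge3$ we have $1-2\rho\le\mathbb E[\chi(S_{j-1})]\le1$, so
$$
\frac{z(1-2\rho)}{j-1}\le\mathbb E\left[\frac1{S_j+1}\right]\le\frac z{j-1}.
$$
We condition on the values of the effective draws, use the upper bound for $v^\circ$ and the lower bound for $v$, and then apply (4.7). This gives
$$
I_3\le2\rho\,pz\,\mathbb E\left[\frac{y-y^n}{n-1}\right]=2\rho\,pq(1-y)\,\mathbb E\left[\frac{1+y+\dots+y^{n-2}}{n-1}\right].
$$
By the convexity of $j\mapsto y^j$,
$$
I_3\le\rho\,pq(1-y)\,\mathbb E\bigl[1+y^{n-2}\bigr]. \tag{4.8}
$$

The terms $y^{n-2}$ in (4.6) and (4.8) cancel, so $I_2+I_3\le2\rho\,pq(1-y)$. Together with (4.5), this proves (4.4). $\square$

If the sampling weight of a node is multiplied by $\lambda>0$, its sampling probability changes from $p$ to
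$$
p_\lambda:=\frac{\lambda p}{q+\lambda p}.
$$

**Theorem 4.5.** *Let $k\ge4$ and $\lambda=1+J(x)$. Then, for all $Q$ and all $p\in(0,1)$,*
$$
\widehat U(p)<U(p_\lambda)\qquad\text{and}\qquad\widehat U(p)<\lambda\,U(p).
$$
*For every $k\ge4$ and every $x$, both inequalities fail for some $Q$ and $p$ if $\lambda$ is replaced by a smaller positive number.*

*Proof.* Write $J=J(x)$. The variable $1/\tau$ is the image of $1/(\tau-1)$ under the strictly concave map $s\mapsto s/(1+s)$. By (3.1) and Jensen's inequality, $\mathbb E[1/\tau]<pJ/(1+pJ)$. We apply Lemma 6.1 to (4.3), conditionally on $n$, and obtain
$$
\widehat U(p)-U(p)\le q\,\mathbb E[c_n(p)]\,\mathbb E\left[\frac1\tau\right]<\frac{pqJ}{1+pJ}\,\mathbb E[c_n(p)]. \tag{4.9}
$$
Since $p_\lambda-p=pqJ/(1+pJ)$, the first inequality follows from (3.3).

For the second inequality, note that $qc_n(p)\le q(n+p)/(n+1)\le n/(n+1)$. By (3.2), the right side of (4.9) is therefore at most $J\,U(p)$.

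Finally, take the networks of Proposition 3.4 and any fixed $\lambda'\in(0,1+J)$. By (3.2), both $U(p_{\lambda'})$ and $\lambda'U(p)$ are at most $(\lambda'+o(1))p$ as $p\to0$. On the other hand, $\widehat U(p)\ge(1+J-o(1))p$. $\square$

For the scheme $(id,1)$, the quantities $U(p)$ and $\widehat U(p)$ are the voting powers before and after a node of weight $p$ splits in proportions $x$. Hence, for each $k\ge4$, the supremum of their ratio $\widehat U(p)/U(p)$ over all networks is $1+\ln2$ for a splitting into halves, and $2$ over all splittings.

We can now answer the question of the introduction.

**Theorem 4.6.** *Let $k\ge4$. If $f^{1/\alpha_*}$ is superadditive, then every splitting strictly decreases the voting power under the scheme $(f,1)$. For $\alpha\ge0$, the scheme $(m^\alpha,1)$ is robust to splitting if and only if $\alpha\ge\alpha_*$.*

*Proof.* Let a node of weight $m$ split into weights $m_1,\dots,m_r$. Put $F=\sum_jf(m_j)$ and $x_j=f(m_j)/F$. Superadditivity and Lemma 6.2 give
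$$
f(m)\ge F\Bigl(\sum_jx_j^{1/\alpha_*}\Bigr)^{\alpha_*}\ge\bigl(1+J(x)\bigr)F.
$$
Let $p$ be the total sampling probability of the parts after the splitting. The display shows that the original node had sampling probability at least $p_{1+J(x)}$. The splitting does not change the conditional distribution $Q$ of the other nodes, and $U$ is increasing by (3.3). So the original voting power was at least $U(p_{1+J(x)})$, which exceeds $\widehat U(p)$ by Theorem 4.5.

If $\alpha\ge\alpha_*$, the function $m^{\alpha/\alpha_*}$ is superadditive. If $\alpha<\alpha_*$, the scheme $(m^\alpha,1)$ violates (4.1). $\square$

## 5. Remarks and conjectures

**Remark 5.1.** The whole effect comes from the last draw. If that draw is discarded, as in [9, 11], the expected share of every node equals its sampling probability. This modification lies outside the class of voting schemes $(f,g)$. Theorem 4.3 shows that, within the class, compensating for this one draw requires a large departure from proportionality, however large $k$ is.

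The assumption $k\ge4$ enters only through Proposition 4.4. There it gives $v\ge2+S_2$ in the estimate of $I_2$, and $R\ge3$ in the estimate of $I_3$. Both fail for $k=3$, where we have proved only the necessary conditions. We expect the conclusions to persist.

**Conjecture 5.2.** *Theorems 4.5 and 4.6 also hold for $k=3$.*

Superlinear sampling sends more queries to the heaviest nodes. A designer may therefore prefer to put the correction into the averaging function. By Theorem 4.3, the scheme $(id,m^\gamma)$ can only be robust if $\gamma\ge\alpha_*-1$.

**Question 5.3.** *Is the scheme $(id,m^{\alpha_*-1})$ robust to splitting for $k\ge4$?*

Our extremal networks have a large gap in weight after rank $k-2$. The Zipf networks simulated in [3] have no such gap.

**Question 5.4.** *What is the critical exponent if robustness is only required in networks that follow a Zipf law with a fixed parameter? Does it tend to one as $k\to\infty$?*

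## 6. Appendix

### 6.1. An auxiliary result for Theorem 4.5

**Lemma 6.1.** *For every fixed integer $n\ge2$,*
$$
\mathbb E\left[\frac1\tau;\ B=0\right]+\mathbb E\left[\frac1{\tau+1};\ 1\le B\le n-2\right]\le c_n(p)\,\mathbb E\left[\frac1\tau\right].
$$

*Proof.* Condition on $\mu$, which is at least $2$, and put
$$
t_b=\mathbb E\left[\frac1\tau;\ B=b\right]=\binom{\mu+b-1}b\frac{p^\mu q^b}{\mu+b},\qquad t=\sum_{b\ge0}t_b.
$$
For $b\ge1$,
$$
\frac{t_b}{t_{b-1}}=q\,\frac{(\mu+b-1)^2}{b(\mu+b)}\ge q\,\frac{\mu+b-2}b\ge q.
$$
For $1\le b\le n-2$, this implies
$$
\frac{t_b}{\mu+b+1}\ge\frac{qt_{b-1}}{b+3}\ge\frac{qt_{b-1}}{n+1}.
$$
For $b\ge n-1$, it implies
$$
t_b\ge\frac{qt_{b-1}+nq^{n-1}t_{b-n+1}}{n+1}.
$$
The difference between $t$ and the left side of the lemma is therefore
$$
\sum_{b=1}^{n-2}\frac{t_b}{\mu+b+1}+\sum_{b\ge n-1}t_b\ge\frac{q+nq^{n-1}}{n+1}\,t=\bigl(1-c_n(p)\bigr)t.\qquad\square
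$$

### 6.2. An auxiliary result for Theorem 4.6

The proof of the last lemma compares vectors with the same value of $\sum_ix_i^2$, in the spirit of [5].

**Lemma 6.2.** *Write $\alpha=\alpha_*$ and $\beta=1/\alpha_*$. For every probability vector $x$ with $r\ge2$ positive entries,*
$$
1+J(x)\le\Bigl(\sum_ix_i^\beta\Bigr)^\alpha.
$$

*Proof.* Choose an index $i$ according to $x$, and put $X=x_i$. Then $\sum_ix_i^\beta=\mathbb E[X^{\beta-1}]$ and $J(x)=\mathbb E[\psi(X)]$, where
$$
\psi(s)=-\frac{(1-s)\ln(1-s)}s=1-\sum_{j\ge1}\frac{s^j}{j(j+1)}.
$$
The function $s^{\beta-1}$ is convex, and $\psi$ is concave. Let $s=\mathbb E[X]=\sum_ix_i^2$.

*The case $s\le1/2$.* By Jensen's inequality, it suffices to show that $s^{1-\alpha}-1-\psi(s)\ge0$. This function of $s$ is convex and vanishes at $1/2$. Its derivative there is $4\ln2-2-(\alpha-1)2^\alpha<0$. It is thus nonnegative on $(0,1/2]$.

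*The case $s>1/2$.* Choose $b\in(0,1/2)$ with $b^2+(1-b)^2=s$. The largest entry of $x$, say $x_1$, satisfies $x_1\ge s>1/2$ and $x_1^2+(1-x_1)^2\ge s$. Hence $x_1\ge1-b$, and all other entries are at most $b$. So $X$ takes no value in $(b,1-b)$. Outside this interval, a convex function lies above the line through its values at $b$ and $1-b$. Replacing $x$ by $(b,1-b)$ preserves $\mathbb E[X]$. Therefore it does not increase $\mathbb E[X^{\beta-1}]$ and does not decrease $\mathbb E[\psi(X)]$.

It remains to treat $x=(t,1)/(1+t)$ with $0<t\le1$. After multiplication by $1+t$, the claim becomes
$$
\Delta(t):=(1+t^\beta)^\alpha-(1+t)-(1+t)\ln(1+t)+t\ln t\ge0.
$$
We have $\Delta(0+)=0$, and the definition of $\alpha_*$ gives $\Delta(1)=\Delta'(1)=0$. Moreover,
$$
t(1+t)\Delta''(t)=1-\frac{1-\beta}{\omega(t)},\qquad\text{where}\quad\omega(t)=\frac{t^{1-\beta}(1+t^\beta)^{2-\alpha}}{1+t}.
$$
Since $1/2<\beta<1$ and $t^\beta\ge t$,
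$$
\frac{t\omega'(t)}{\omega(t)}=1-\beta+(2\beta-1)\frac{t^\beta}{1+t^\beta}-\frac t{1+t}\ge(1-\beta)\frac{1-t}{1+t}\ge0.
$$
Thus there is $t_0\in[0,1]$ such that $\Delta$ is concave on $[0,t_0]$ and convex on $[t_0,1]$. On $[t_0,1]$ it is nonnegative because $\Delta(1)=\Delta'(1)=0$. On $[0,t_0]$ it is then nonnegative by concavity. $\square$
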